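# Fully Online Matching Without a Prior: The Optimal Ratio 1/2 for Long Horizons and Laplace-Class Sojourn Times

Claude

*Autonomous unpublished manuscript*

We study edge-weighted fully online matching when the market is unknown in advance. An adversary chooses a general graph and a sojourn time distribution for each vertex. The vertices arrive at independent uniform times in a known interval $[0,T]$. An arriving vertex reveals its mean sojourn time and its weights to all earlier vertices, and later departs without warning. We give an algorithm with competitive ratio $\frac12-34\varepsilon$, provided that every mean is at most $\varepsilon^9T$ and every sojourn time lies in the Laplace class. This class contains the exponential, deterministic and increasing-failure-rate distributions. The bound does not depend on the number of vertices or on the weights, and the constant $\frac12$ is optimal. This constant was previously attained for exponential sojourn times and finitely many types with known arrival rates. If we assume only that each variance is at most the squared mean, the ratio is at least $0.432-34\varepsilon$. A variant runs in polynomial time when the remaining sojourn times of matched vertices can be observed or sampled. If the means are hidden, no positive ratio is possible.

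*Key words*: Fully Online Matching, Prior-free Algorithm, Random Arrivals, Competitive Ratio

## 1. Introduction

In the online matching model of Karp et al. (1990), one side of the market is available from the start. On many platforms, every participant instead arrives over time and waits only briefly. Li et al. (2023) studied such a *fully online* market with edge weights and stochastic arrivals and departures. Since patience is hard to measure, they asked for a *distribution-free* algorithm, one that uses only the mean of each sojourn time. Their competitive ratio of 0.155 was raised to 0.192 in Li et al. (2026), in both cases under a variance condition. Arnosti et al. (2026) then obtained the optimal ratio $\frac12$ for exponential sojourn times.

All of these algorithms are given a finite list of types and their exact arrival rates. That information can be harder to obtain than the distribution of patience, because agents rarely repeat.

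**Car Pooling.** A request has an origin, a destination and preferences about detours. The value of pooling two given requests is easy to compute, but most requests have never been seen before.

**Kidney Exchange.** Match quality depends on detailed medical profiles. Much of the total value may come from profiles too rare to appear in past data.

We ask whether the arrival distribution is needed at all. Estimating it and applying a known algorithm does not answer this question, since the sample required grows with the number of types and the range of the weights. We show that the optimal ratio can be approached with no prior, for a broad class of sojourn times. The horizon only has to be long compared with the mean sojourn times.

### 1.1. Our Contributions

We work in continuous time. An adversary chooses the agents, and they arrive at random times. This includes Poisson arrivals from an unknown distribution over an arbitrary type space.

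1. We design an algorithm that is given only $T$ and an accuracy $\varepsilon$. It learns each agent's mean sojourn time, and its weights to all earlier agents, on arrival. Suppose all means are at most $\varepsilon^9T$. Then its ratio is at least $\frac12-34\varepsilon$ for Laplace-class sojourn times, and at least $0.432-34\varepsilon$ when variances are at most squared means. See Theorem 1 and Corollaries 1–3.

2. We adapt known examples to show that $\frac12$ cannot be improved. No positive ratio is possible if the means are hidden or the sojourn distributions are unrestricted. See Theorems 2 and 3.

3. We give a polynomial-time variant with the same limiting ratios when remaining sojourn times can be observed or sampled. This covers sojourn times known to be exponential or deterministic. See Theorem 4.

The main idea is to superpose the current block of time on many past blocks. In the superposed stream, the current agents form an independent sample with a *known* sampling probability, whatever the market is. We compute a fractional matching of this stream online and round it without loss.

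### 1.2. Related Work

Collina et al. (2020) and Aouad and Sarıtaç (2022) introduced weighted dynamic matching with Poisson arrivals and exponential departures. Kessel et al. (2022) proved the tight ratio $\frac12$ for one waiting type. Patel and Wajc (2024) and AmaniHamedani et al. (2024) improved the bipartite bounds. The closest work is Arnosti et al. (2026), which settles general graphs with known rates. Our linear program is a finite-population form of their benchmark. Their key inequality uses the fact that a waiting agent has not affected anyone else, and our rounding lemma rests on the same principle.

Without a prior, Huang et al. (2020) studied unweighted fully online matching. Ashlagi et al. (2019) obtained 0.279 for weighted graphs in random order with one common known deadline. Ezra et al. (2020) obtained a tight $5/12$ in random order when agents never depart and each match must involve the newest arrival. Both weighted models differ from ours.

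For a single item with a random lifetime and known value distribution, Alijani et al. (2020) obtained $\frac12$ under increasing failure rates. Giambartolomei et al. (2024) extended this to the discrete Laplace class and to lifetimes of small variance.

We also borrow four techniques:

- re-solving on the observed agents and analyzing backwards in time (Kesselheim et al. 2013);
- treating samples and real arrivals symmetrically (Rubinstein et al. 2020, Kaplan et al. 2022);
- averaging over subsamples for stability (Breiman 1996);
- attenuating by simulated probabilities (Adamczyk et al. 2015).

## 2. Preliminaries

An instance has a finite set $N$ of agents. Agent $i$ arrives at a uniform time $A_i\in[0,T]$. It has a sojourn time $H_i\ge0$ with mean $D_i$ and finite variance, and it is *present* during $[A_i,A_i+H_i]$. All these variables are independent. Two unmatched agents may be matched irrevocably while both are present. The reward is $w_{ij}\ge0$ if $i$ arrived before $j$.

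The algorithm knows $T$ but not $N$. When $j$ arrives, it learns $D_j$, and it learns $w_{ij}$ and $w_{ji}$ for every earlier agent $i$, including those who have left. It sees unmatched agents depart. It does not learn when a matched agent would have departed.

**Competitive ratio.** Let ALG be the algorithm's expected reward. Let OPT be the expected reward of the best matching chosen with knowledge of all arrival and sojourn times. The competitive ratio on a class of instances is the infimum of ALG/OPT.

**Sojourn times.** Our bound involves two quantities, neither of which the algorithm knows. Taking $i$ over the agents with $D_i>0$, define

$$\Gamma=\min_i\ \inf_{0<s\le1}\frac{1+s}{2s}\left(1-\mathbb E\,e^{-sH_i/D_i}\right),\qquad \kappa=\max_i\frac{\mathbb E H_i^2}{D_i^2}.$$

We have $\kappa\ge1$, and letting $s\to0$ shows $\Gamma\le\frac12$.

**Parameters.** Let $1/\varepsilon\ge5$ be an integer, and set

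$$\delta=\varepsilon^2,\qquad q=\varepsilon^4,\qquad K=1/q,\qquad M=\varepsilon^{-5},\qquad B=T/M.$$

In Sections 3, 4 and 6 we assume $D_i\le\varepsilon^9T=qB$ for all $i$.

A *$p$-sample* of a set contains each element independently with probability $p$. For a vector $c$ we write $c(S)=\sum_{i\in S}c_i$. The algorithm gives each arrival an independent uniform label and breaks all ties by labels. We condition on the labels throughout, so tie-breaking does not depend on arrival times.

## 3. Linear Programming Benchmark

Fix $V\subseteq N$ and a length of time $\theta$. Put $\rho_i=D_i/\theta$ and $g(x)=1-e^{-x}$. For distinct $i,j\in V$, the variable $y_{ij}\in[0,1]$ represents the probability that $j$ is matched to $i$, given that $i$ is present when $j$ arrives. If $D_i=0$, we set $y_{ij}=0$ and omit the corresponding terms everywhere. Write

$$b_j=\sum_i\rho_iy_{ij},\qquad \ell_i=\rho_i\sum_jy_{ij}.$$

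These represent the probabilities of being matched on arrival and of being matched later. We use $\mathrm{LP}(V,\theta)$ for the following program and for its value.

$$\max\ \sum_{i,j}\rho_iw_{ij}y_{ij}\tag{1}$$

$$\text{s.t.}\quad b_i+\ell_i\le1\qquad\forall i\in V,\tag{1a}$$

$$\sum_{i\in S}\rho_iy_{ij}\le g(\rho(S))\qquad\forall j\in V,\ S\subseteq V\setminus j.\tag{1b}$$

**Lemma 1.** $\mathrm{LP}(N,T)\ge(1-\varepsilon^9)\,\mathrm{OPT}$.

*Proof.* Let $n_{ij}$ be the probability that $i$ arrives before $j$ and the optimum matches them. Given $A_j$, the other agents $i$ are present at time $A_j$ independently, with probabilities at most $\rho_i\le\varepsilon^9$. Using $1-x\ge e^{-x/(1-x)}$ and the concavity of $g$,

$$\sum_{i\in S}n_{ij}\le1-\prod_{i\in S}(1-\rho_i)\le\frac{g(\rho(S))}{1-\varepsilon^9}.$$

Each agent is matched at most once. Hence $y_{ij}=(1-\varepsilon^9)n_{ij}/\rho_i$ is feasible. □

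Constraints (1b) survive sampling, with an error that does not depend on the number of agents.

**Lemma 2.** *Let $y\in[0,1]^I$ and $\rho\ge0$ satisfy $\sum_{i\in S}\rho_iy_i\le g(\rho(S))$ for all $S\subseteq I$. Let $\xi_i$ be independent Bernoulli variables with means $\pi_i$, and let $\Pi=\{i:\xi_i=1\}$. Let $c_i\in[0,q]$ satisfy $\pi_ic_i\le\rho_i$. Then there is a function $\Delta\ge0$ of $\Pi$ such that $\mathbb E[\Delta\mid\xi_k]\le3\delta$ for every $k$, and*

$$\sum_{i\in\Pi}c_iy_i\le\sum_{i\in I}\rho_iy_i+\Delta,\qquad \sum_{i\in S}c_iy_i\le(1+\Delta)\,g(c(S))\quad\forall S\subseteq\Pi.$$

*Proof.* Number $I$ by decreasing $y_i$, and set

$$\Delta=\max_{h\ge0}\sum_{i\le h}(\xi_i-\pi_i)c_iy_i.$$

The first inequality is immediate. The summands are independent and centered, with total variance at most $q\sum_i\rho_iy_i\le q$. With the $k$th summand deleted, Doob's $L^2$ inequality bounds the expected maximum by $2\delta$. Restoring that summand adds at most $q\le\delta$.

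For the second inequality, let $x=c(S)>0$ and $u=e^{-x}$. Write $(y_i-u)^+=(1-u)y_i\phi_i$, where $\phi_i=(1-u/y_i)^+/(1-u)$, and $\phi_i=0$ if $y_i=0$. The numbers $\phi_i$ lie in $[0,1]$ and are nonincreasing in $i$. Summation by parts gives $\sum_i(\xi_i-\pi_i)c_iy_i\phi_i\le\Delta$. Therefore

$$\sum_{i\in S}c_iy_i\le ux+\sum_{i\in\Pi}c_i(y_i-u)^+\le ux+\sum_{i\in I}\rho_i(y_i-u)^++(1-u)\Delta.$$

Let $x'=\rho(\{i:y_i>u\})$. The last sum is at most $g(x')-ux'$. This is at most $g(x)-ux$, because $g$ is concave and $g'(x)=u$. Since $1-u=g(x)$, the claim follows. □

**Lemma 3.** *If $W$ is a $(1/M)$-sample of $N$, then $\mathbb E\,\mathrm{LP}(W,B)\ge(1-10\delta)\,\mathrm{LP}(N,T)/M$.*

*Proof.* Let $y^*$ be optimal for $\mathrm{LP}(N,T)$, and let $c_i=D_i/B$. Apply Lemma 2 to each column $(y^*_{ij})_{i\ne j}$, with $\Pi=W\setminus j$, to obtain $\Delta_j$. Put

$$Z_i=\Delta_i+\Big(c_i\sum_{k\in W\setminus i}y^*_{ik}-\ell_i^*\Big)^+.$$

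By the two inequalities of Lemma 2, $y_{ij}=y_{ij}^*/(1+Z_i+Z_j)$ is feasible for $\mathrm{LP}(W,B)$.

The sum $c_i\sum_{k\in W\setminus i}y^*_{ik}$ has mean $\ell_i^*$, variance at most $q$, and terms at most $q$. So $\mathbb E[Z_i\mid i,j\in W]\le3\delta+\delta+q\le5\delta$. It follows that $\mathbb E[y_{ij}\mid i,j\in W]\ge(1-10\delta)y_{ij}^*$. Multiply by $M^{-2}c_iw_{ij}$ and sum. □

An optimal solution may change abruptly when an agent is added, so we average over subsamples. For each set $W$, let $y^W$ be an optimal solution of $\mathrm{LP}(W,B)$, chosen by a fixed rule. For $\theta\ge KB$, let $W$ be a $(B/\theta)$-sample of $V$, and define

$$y_{ij}^{V,\theta}=\mathbb E[y_{ij}^W\mid i,j\in W].$$

We put the same superscripts on $b$ and $\ell$. For any coefficients $u_i$,

$$\sum_{i\in V\setminus j}\rho_iu_iy_{ij}^{V,\theta}=\mathbb E\Big[\sum_{i\in W\setminus j}\frac{D_i}{B}u_iy_{ij}^W\ \Big|\ j\in W\Big].\tag{2}$$

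**Lemma 4.** *(a) The vector $y^{V,\theta}$ is feasible for $\mathrm{LP}(V,\theta)$.*

*(b) Let $i\in V$ and $KB\le\theta'\le\theta$. Let $V'$ consist of $i$ and a $(\theta'/\theta)$-sample of $V\setminus i$. Then $b_i^{V',\theta'}$ has mean $b_i^{V,\theta}$ and standard deviation at most $\delta/2$. The same holds for $\ell_i$.*

*Proof.* By (2), $b_i^{V,\theta}=\mathbb E[b_i^W\mid i\in W]$. The same calculation applies to $\ell_i$, and (1a) follows. By (2) and Jensen's inequality, the left side of (1b) is at most $\mathbb E\,g(D(S\cap W)/B)\le g(\rho(S))$.

For (b), put $p=\theta'/\theta$, $r=B/\theta'\le q$ and $\eta=pr$. Let $U$ be an $r$-sample of $V'\setminus i$, so that $U$ is an $\eta$-sample of $V\setminus i$. With $f(U)=b_i^{U\cup\{i\}}\in[0,1]$, we have $b_i^{V',\theta'}=\mathbb E[f\mid V']$ and $b_i^{V,\theta}=\mathbb Ef$. Expand $f$ in the orthonormal basis

$$\chi_S=\prod_{k\in S}\frac{\mathbf 1_{k\in U}-\eta}{\sqrt{\eta(1-\eta)}},\qquad\text{for which}\qquad\mathbb E[\chi_S\mid V']=\prod_{k\in S}\frac{r(\mathbf 1_{k\in V'}-p)}{\sqrt{\eta(1-\eta)}}.$$

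These conditional expectations are orthogonal and have second moments at most $r^{|S|}$. Hence $\operatorname{Var}\mathbb E[f\mid V']\le r\operatorname{Var}f\le q/4$. The argument for $\ell_i$ is identical. □

## 4. Approximation Algorithms

**Folding time.** Divide $[0,T]$ into $M$ blocks of length $B$. The first $K$ are *training* blocks and the next $K-1$ are *decoy* blocks. Their agents are never matched. Each remaining block is *live*, and its agents are matched only to one another. We run the same procedure afresh in every live block, so fix one.

The *stream* consists of the agents of this live block and of the decoy blocks. The *offset* $t_i\in[0,B)$ of a stream agent is its arrival time measured from the start of its own block. We process stream agent $j$ when the live block reaches offset $t_j$, and call this *step $j$*. Let

$$\Pi_j=\{\text{stream agents }i:\ t_i<t_j\le t_i+H_i\}.$$

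Let $V_t$ consist of the training agents and the stream agents with offset at most $t$. These agents come from time intervals of total length $\theta_t=K(B+t)$.

The *record* specifies the training set $V_0$, the stream agents with their offsets, and all sojourn times. Given the record, the set $L$ of live agents is a $q$-sample of the stream. The algorithm knows $L$, but consults it only in the last line of Algorithm 1.

**Rounding.** The algorithm may *discard* an agent, meaning that it will never match it. An agent of $\Pi_j$ is *open* at step $j$ if it is neither matched nor discarded. A vector $z\ge0$ on the open agents is *admissible* if

$$q\,z(S)\le1-(1-q)^{|S|}\quad\text{for every set }S\text{ of open agents}.$$

These vectors form a polymatroid. By the greedy description of its vertices (Edmonds 1970), each vertex comes from a sequence $(i_1,i_2,\dots)$ of distinct agents. The vertex gives $(1-q)^{h-1}$ to $i_h$ and zero to agents outside the sequence. So every admissible $z$ is the mean of the vector of a random sequence.

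---

**Algorithm 1** Offer$(j,z)$

1. Draw a sequence $(i_1,i_2,\dots)$ whose vector has mean $z$. Start with an empty list $C$.
2. For $h=1,2,\dots$, compute $p=\Pr[C\cap L=\emptyset\mid\mathcal H_j,\ i_h\in L]$ for the current list $C$. Append $i_h$ to $C$ with probability $(1-q)^{h-1}/p$.
3. If $j$ is live and $C$ contains a live agent, match $j$ to the first such agent.

---

Here the *history* $\mathcal H_j$ consists of the record and of the coins and matches of all earlier steps. If the history rules out $i_h\in L$, we take $p=1$. Lemma 5 shows that Line 2 is well defined and that $p$ can be computed from the earlier lists and matches.

**Choosing the offers.** An agent matched too readily on arrival is lost to later partners. We therefore give each arrival a budget, through the function

$$\beta(b)=\left(\tfrac12-2\varepsilon\right)b+\varepsilon\ \le\ \tfrac12-\varepsilon\qquad(0\le b\le1).$$

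Consider step $j$, with $t=t_j$, $V=V_t$ and $\theta=\theta_t$. For $i\in V\setminus j$, we forecast the probability that $i$ is still open after waiting for time $a$ by

$$\sigma_{ij}(a)=\big(1-\beta(b_i^{V\setminus j,\theta})\big)\exp\big(-\ell_i^{V\setminus j,\theta}a/D_i\big).$$

Rank $V\setminus j$ by decreasing $w_{ij}$. A *prefix* is an initial segment of this ranking, possibly empty. Using the training agents, we estimate the probability that $j$ finds a partner in a prefix $S$ by

$$\hat\mu_j(S)=\frac1{KB}\sum_{i\in S\cap V_0}y_{ij}^{V,\theta}\int_0^{\min(H_i,t)}\sigma_{ij}(a)\,da.$$

---

**Algorithm 2** Fold$(\varepsilon)$

In each live block, for each stream agent $j$ in order of offset:

1. Set $y_{ij}=y_{ij}^{V,\theta}$ for $i\in V\setminus j$, and set $\beta_j=\beta(b_j^{V,\theta})$.
2. Let $S_j$ be the longest prefix with $\hat\mu_j(S_j)\le\beta_j$.
3. Set $z_i=\lambda y_{ij}\mathbf 1_{i\in S_j}$ for open $i$, with the largest $\lambda\le1$ that makes $z$ admissible. Run Offer$(j,z)$.
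4. Discard each earlier agent $i$ that is still open with probability $1-\frac{1-qy_{ij}}{1-qz_i}$.
5. If $j$ is unmatched, discard it with probability $1-\frac{1-\beta_j}{1-\hat\mu_j(S_j)}$.

---

The discards keep the true survival probabilities close to the forecasts. The algorithm is online. Every training agent has been observed for at least $B$ time units, and finding the open agents requires only the departures of unmatched agents.

### 4.1. Analysis

We first show that the rounding loses nothing.

**Lemma 5.** *In Algorithm 1, $p\ge(1-q)^{h-1}$. Given $\mathcal H_j$ and $i,j\in L$, an open agent $i$ is matched to $j$ with probability exactly $z_i$.*

*Proof.* Fix the record and the earlier coins. Each earlier list $C_k$ is then determined by the matches made before step $k$. A given sequence of outcomes therefore occurs exactly when the following conditions hold at every earlier step $k$.

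- If $k$ was matched to $i'$, then $k,i'\in L$, and no agent before $i'$ in $C_k$ is in $L$.
- If no match was made, then $k\notin L$ or $C_k\cap L=\emptyset$.

Fix the matched agents and $i_h$ to be live. The remaining conditions define a decreasing event in the other coordinates of $L$. The event $C\cap L=\emptyset$ is also decreasing and involves only those coordinates. Harris's inequality states that decreasing events are positively correlated under a product measure (Harris 1960). Thus $p\ge(1-q)^{|C|}\ge(1-q)^{h-1}$.

None of the conditions involves $j$. So, given $\mathcal H_j$, agent $j$ is live with probability $q$, independently of the others. Now condition also on the sequence, on the list built before position $h$, and on $i_h,j\in L$. The two are matched with probability $p\cdot(1-q)^{h-1}/p$. Averaging over the sequence gives $z_i$. □

**Conditioning.** A *state* $\omega=(j,t,V)$ specifies that $j$ is a stream agent with offset $t$ and that $V_t=V$. Write $\mathbb E_\omega$ for expectation given $\omega$, and put $\theta=\theta_t$ and $\rho_i=D_i/\theta$. The state determines $y_{ij}$, $\beta_j$, $\sigma_{ij}$ and the ranking.

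Given $\omega$, the agents of $V\setminus j$ are independent. Each is a training agent with probability $KB/\theta$, and has offset in $dv\subset(0,t)$ with probability $K\,dv/\theta$. Let $\mathbb E_{\omega,i,a}$ condition in addition on $t_i=t-a$ and $H_i\ge a$. Define the probability measure $\nu_i(da)=\Pr[H_i\ge a]\,da/D_i$. For any nonnegative function $Z$ of the record,

$$q\,\mathbb E_\omega[\mathbf 1_{i\in\Pi_j}Z]=\rho_i\int_0^t\mathbb E_{\omega,i,a}[Z]\,\nu_i(da),\qquad\text{and}\qquad\int_0^\infty\frac a{D_i}\,\nu_i(da)\le\frac\kappa2.\tag{3}$$

By (3) and Lemma 4(a), Lemma 2 applies to $(y_{ij})_i$ with $\Pi=\Pi_j$ and $c_i=q$. Call the resulting variable $\Delta_j$. Its mean is at most $3\delta$ under both $\mathbb E_\omega$ and $\mathbb E_{\omega,i,a}$. Since $g(q|S|)\le1-(1-q)^{|S|}$, Line 3 of Algorithm 2 has $\lambda\ge1/(1+\Delta_j)$.

For $i\in\Pi_j$, define three probabilities, each conditional on the record.

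- $s_{ij}$: agent $i$ is open at step $j$, given $i\in L$.
- $x_{ij}$: agents $i$ and $j$ are matched, given $i,j\in L$.
- $r_j$: agent $j$ is neither matched nor discarded in step $j$, given $j\in L$.

**Lemma 6.** *Let $e_j=|r_j-(1-\beta_j)|$. Then*

$$s_{ij}=r_i\prod_{k:\ t_i<t_k<t_j}(1-qy_{ik}),\tag{4}$$

$$\frac{s_{ij}y_{ij}\mathbf 1_{i\in S_j}}{1+\Delta_j}\le x_{ij}\le s_{ij}y_{ij}\mathbf 1_{i\in S_j},\tag{5}$$

$$e_j\le\Big|q\sum_{i\in\Pi_j}x_{ij}-\hat\mu_j(S_j)\Big|.\tag{6}$$

*Proof.* By Lemma 5, an open live agent $i$ is matched at step $k$ with probability $qz_i$, given any history. After Line 4, it has survived that step with probability $1-qy_{ik}$. This gives (4). Lemma 5 and the bounds on $\lambda$ give (5). Finally,

$$r_j=\Big(1-q\sum_ix_{ij}\Big)\frac{1-\beta_j}{1-\hat\mu_j(S_j)}.$$

The fraction is at most one, which gives (6). □

Let $\mathcal E=\sup_\omega\mathbb E_\omega e_j\le1$. We bound the forecast error in terms of $\mathcal E$, and then bound $\mathcal E$ in terms of the forecast error.

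**Lemma 7.** *For every state $\omega=(j,t,V)$, every $i\in V\setminus j$ and $0<a<t$,*

$$\mathbb E_{\omega,i,a}|s_{ij}-\sigma_{ij}(a)|\le\frac{\sigma_{ij}(a)}{1/2+\varepsilon}\,\mathcal E+\delta\Big(1+\frac{2a}{D_i}\Big).$$

*Proof.* All expectations below are $\mathbb E_{\omega,i,a}$. Write $u=a/D_i$, $b=b_i^{V\setminus j,\theta}$ and $\ell=\ell_i^{V\setminus j,\theta}$. Let $Q$ be the product in (4). Then

$$|s_{ij}-\sigma_{ij}(a)|\le e^{-\ell u}e_i+|\beta_i-\beta(b)|+|Q-e^{-\ell u}|.\tag{7}$$

The variable $e_i$ depends only on the part of the record used up to step $i$, and not on $H_i$. Given $V_{t_i}$, that part has the distribution of the state $(i,t_i,V_{t_i})$. Hence $\mathbb Ee_i\le\mathcal E$. Also $e^{-\ell u}\le\sigma_{ij}(a)/(\frac12+\varepsilon)$.

For $t_i\le v<t$, the set $V_v$ consists of $i$ and a $(\theta_v/\theta)$-sample of $V\setminus\{i,j\}$. By Lemma 4(b), the second term of (7) has mean at most $\delta/4$.

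For the third term, let $\Lambda=q\sum_{t_i<t_k<t}y_{ik}$. Comparing factors gives $|Q-e^{-\Lambda}|\le q\Lambda/2$. Now let $v$ run backwards from $t$ to $t_i$. Each agent $k\in V_v\setminus i$ leaves $V_v$ at rate $K/\theta_v$. When it leaves, it contributes $qy_{ik}^{V_v,\theta_v}$ to $\Lambda$, evaluated just before its removal. So the compensator of $\Lambda$ in reversed time is

$$\bar\Lambda=\int_{t_i}^t\frac{Kq}{\theta_v}\sum_{k\in V_v\setminus i}y_{ik}^{V_v,\theta_v}\,dv=\frac1{D_i}\int_{t_i}^t\ell_i^{V_v,\theta_v}\,dv.$$

Lemma 4(b) gives $\mathbb E\Lambda=\mathbb E\bar\Lambda=\ell u\le u$ and $\mathbb E|\bar\Lambda-\ell u|\le\delta u/2$. The jumps are at most $q$, so $\mathbb E(\Lambda-\bar\Lambda)^2\le q\,\mathbb E\Lambda\le qu$. The last two terms of (7) therefore have total mean at most

$$\frac\delta4+\frac{qu}2+\delta\sqrt u+\frac{\delta u}2\le\delta(1+2u).\qquad\square$$

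For a state $\omega=(j,t,V)$ and a prefix $S$, define

$$\alpha_i=\int_0^t\sigma_{ij}\,d\nu_i,\qquad\mu(S)=\sum_{i\in S}\rho_iy_{ij}\alpha_i,\qquad\tilde\mu(S)=q\sum_{i\in S\cap\Pi_j}y_{ij}\sigma_{ij}(t-t_i).$$

Given $\omega$, each of $\hat\mu_j(S)$ and $\tilde\mu(S)$ is a sum of independent terms in $[0,q]$, one for each $i\in S$. Each has mean $\mu(S)\le1$, and hence variance at most $q$. Doob's and Kolmogorov's inequalities, applied along the ranking, give

$$\mathbb E_\omega\max_S|\tilde\mu(S)-\hat\mu_j(S)|\le4\delta,\qquad\Pr\nolimits_\omega\Big[\max_S|\hat\mu_j(S)-\mu(S)|>\varepsilon\Big]\le\delta.\tag{8}$$

Errors pass from agent to agent along chains of unbounded length. The next lemma shows that they contract, because the budgets stay below $\frac12$.

**Lemma 8.** $\mathcal E/(\frac12+\varepsilon)\le10\kappa\varepsilon$.

*Proof.* Fix $\omega$. Let $S^+$ be the longest prefix with $\mu(S^+)\le\frac12$. Since $\hat\mu_j(S_j)\le\frac12-\varepsilon$, (8) shows that $S_j\subseteq S^+$ with probability at least $1-\delta$.

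The quantity $q\sum_ix_{ij}$ is a probability. By (5), it is therefore within $\Delta_j$ of $q\sum_{i\in S_j\cap\Pi_j}s_{ij}y_{ij}$. From (6) and $e_j\le1$,

$$e_j\le\mathbf 1_{S_j\not\subseteq S^+}+\Delta_j+\max_S|\tilde\mu(S)-\hat\mu_j(S)|+q\sum_{i\in S^+\cap\Pi_j}y_{ij}\,|s_{ij}-\sigma_{ij}(t-t_i)|.$$

The first three terms have total mean at most $8\delta$. By (3) and Lemma 7, the last has mean at most $\mu(S^+)\mathcal E/(\frac12+\varepsilon)+\delta(1+\kappa)$. Taking the supremum over $\omega$ gives

$$\mathcal E\le\frac{1/2}{1/2+\varepsilon}\,\mathcal E+10\kappa\varepsilon^2,$$

which rearranges to the claim. □

**Lemma 9.** *For every state $\omega=(j,t,V)$ with $t\ge\varepsilon B$,*

$$\mathbb E_\omega\Big[q\sum_{i\in\Pi_j}x_{ij}w_{ij}\Big]\ge(\Gamma-14\kappa\varepsilon)\sum_{i\in V\setminus j}\rho_iy_{ij}w_{ij}.$$

*Proof.* We first bound $\alpha_i$. Let $s=1-b_i^{V\setminus j,\theta}$, so that $\ell_i^{V\setminus j,\theta}\le s$ by (1a). Then

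$$\int_0^\infty\sigma_{ij}\,d\nu_i\ge\frac{1+s}2\int_0^\infty e^{-sa/D_i}\,\nu_i(da)-\varepsilon=\frac{1+s}{2s}\left(1-\mathbb Ee^{-sH_i/D_i}\right)-\varepsilon\ge\Gamma-\varepsilon,$$

with the limiting interpretation at $s=0$. By Markov's inequality and (3), $\nu_i([t,\infty))\le\kappa D_i/(2t)\le\kappa\varepsilon$. Hence $\alpha_i\ge\Gamma':=\Gamma-2\kappa\varepsilon$. Note that $\Gamma'\le\frac12-2\varepsilon$.

Write $b_j=\sum_i\rho_iy_{ij}$. Let $S^-$ be the shortest prefix with $\mu(S^-)\ge(\frac12-2\varepsilon)b_j$, or all of $V\setminus j$ if there is none. Every prefix $S$ satisfies

$$\mu(S\cap S^-)\ge\Gamma'\sum_{i\in S}\rho_iy_{ij}.$$

This follows from $\alpha_i\ge\Gamma'$ if $S\subseteq S^-$, and from the definition of $S^-$ otherwise. Integrating over the prefixes $\{i:w_{ij}>v\}$, for $v\ge0$, gives

$$\sum_{i\in S^-}\rho_iy_{ij}w_{ij}\alpha_i\ge\Gamma'\sum_i\rho_iy_{ij}w_{ij}.\tag{9}$$

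Each term of $\mu$ is at most $q$, so $\mu(S^-)\le\beta_j-\varepsilon+q$. Fix $i\in S^-$. Conditioning on $i$ being a stream agent only deletes its term from $\hat\mu_j(S^-)$. Chebyshev's inequality therefore gives

$$\Pr\nolimits_{\omega,i,a}[i\notin S_j]\le\Pr\nolimits_{\omega,i,a}[\hat\mu_j(S^-)>\beta_j]\le\frac q{(\varepsilon-q)^2}\le2\delta.$$

By (5), $x_{ij}\ge y_{ij}(s_{ij}-\Delta_j-\mathbf 1_{i\notin S_j})$. Using (3) and Lemmas 7 and 8,

$$q\,\mathbb E_\omega[\mathbf 1_{i\in\Pi_j}x_{ij}]\ge\rho_iy_{ij}\big(\alpha_i-10\kappa\varepsilon-\delta(1+\kappa)-5\delta\big)\ge\rho_iy_{ij}(\alpha_i-12\kappa\varepsilon).$$

Multiply by $w_{ij}$, sum over $S^-$, and apply (9). □

The last estimate holds edge by edge. This is why rare edges of very large weight do no harm. We can now prove the main result.

**Theorem 1.** *Let $1/\varepsilon\ge5$ be an integer. On every instance with $D_i\le\varepsilon^9T$ for all $i$, Algorithm 2 satisfies*

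$$\mathrm{ALG}\ge(\Gamma-17\kappa\varepsilon)\,\mathrm{OPT}.$$

*Proof.* Let $\gamma=\Gamma-14\kappa\varepsilon$, which we may assume is positive. Fix a live block. Given the record, step $j$ earns $q^2\sum_ix_{ij}w_{ij}$ in expectation.

Given that $j$ is a stream agent with offset $t$, the set $V_t\setminus j$ is a $(\theta_t/T)$-sample of $N\setminus j$. A $(B/\theta_t)$-sample of it is a $(1/M)$-sample of $N\setminus j$. By (2), the sum on the right of Lemma 9 then has mean

$$v_j=\mathbb E\Big[\sum_{i\in W\setminus j}\frac{D_i}Bw_{ij}y_{ij}^W\ \Big|\ j\in W\Big],$$

where $W$ is a $(1/M)$-sample of $N$. Agent $j$ is a stream agent with offset at least $\varepsilon B$ with probability $(1-\varepsilon)K/M$. So the block earns at least

$$\gamma(1-\varepsilon)\sum_j\frac{v_j}M=\gamma(1-\varepsilon)\,\mathbb E\,\mathrm{LP}(W,B).$$

There are at least $(1-2\varepsilon)M$ live blocks. Lemmas 1 and 3 give

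$$\mathrm{ALG}\ge\gamma(1-\varepsilon)(1-2\varepsilon)(1-10\varepsilon^2)(1-\varepsilon^9)\,\mathrm{OPT}\ge\gamma(1-6\varepsilon)\,\mathrm{OPT}.$$

Since $\gamma\le\frac12$ and $\kappa\ge1$, the theorem follows. □

### 4.2. Specific Distributions

A sojourn time $H$ with mean $D$ is in the *Laplace class* if $\mathbb Ee^{-uH}\le1/(1+uD)$ for all $u\ge0$. The class contains every positive distribution with increasing failure rate, and more generally every one that is new better than used in expectation (Klefsjö 1983). Examples are the exponential, deterministic and uniform distributions, and the gamma and Weibull distributions with shape at least one.

**Corollary 1.** *Under the assumptions of Theorem 1, if all sojourn times are in the Laplace class, the competitive ratio is at least $\frac12-34\varepsilon$.*

*Proof.* Let $X=H_i/D_i$. The inequality $\mathbb Ee^{-sX}\le1/(1+s)$ gives $\Gamma=\frac12$. It also gives $\mathbb E[e^{-sX}-1+sX]/s^2\le1$. Fatou's lemma, as $s\to0$, yields $\mathbb EX^2\le2$. □

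**Corollary 2.** *Under the assumptions of Theorem 1, the competitive ratio is at least*

$$\min\Big\{\frac12,\ \frac{1-e^{-\kappa}}\kappa\Big\}-17\kappa\varepsilon.$$

*In particular, it is at least $0.432-34\varepsilon$ if $\operatorname{Var}H_i\le D_i^2$ for all $i$.*

*Proof.* The function $\varphi(x)=(1-e^{-x})/x$ is convex and decreasing, and $1/\varphi$ is convex. For $X=H_i/D_i$, Jensen's inequality under the size-biased distribution gives

$$\frac{1-\mathbb Ee^{-sX}}s=\mathbb E[X\varphi(sX)]\ge\varphi(s\kappa)\ge\frac1{(1-s)+s/\varphi(\kappa)}.$$

Multiplying by $\frac{1+s}2=\frac{1-s}2+s$ gives at least $\min\{\frac12,\varphi(\kappa)\}$. Finally, $\varphi(2)>0.432$. □

**Corollary 3.** *Let agents arrive by a Poisson process with an unknown rate and an unknown distribution over any type space. Let rewards and sojourn distributions be determined by the types, with means at most $D$. Run Algorithm 2 with $1/\varepsilon=\lfloor T^{1/10}\rfloor$. As $T\to\infty$ with $D$ fixed, its ratio is at least $\frac12-o(1)$ for Laplace-class sojourn times. It is at least $0.432-o(1)$ when variances are at most squared means. The error is uniform over rates, type distributions and rewards.*

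*Proof.* Given the agents who arrive in $[0,T]$, their arrival times are independent and uniform. Moreover, $\varepsilon^9T\ge T^{1/10}\ge D$ for large $T$. Apply Corollaries 1 and 2, and average. □

## 5. Hardness Results

We now examine the constant $\frac12$ and the assumptions on sojourn times. The first example follows Alijani et al. (2020) and Kessel et al. (2022). The second follows the unknown-horizon constructions of Hajiaghayi et al. (2007) and Alijani et al. (2020).

In both, $T=1$ and there is one *seller*. *Buyers* have zero sojourn time, arrive by Poisson processes, and have positive weight only to the seller. Conditioning on the numbers of buyers gives an instance of our model. So a bound on the ratio for the mixture holds for at least one instance.

**Theorem 2.** *For any $d>0$, no online algorithm has a ratio above $\frac12$ on the instances whose sojourn times are exponential or zero, with means at most $dT$.*

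*Proof.* We may take $d$ arbitrarily small. Give the seller an exponential sojourn time of mean $d$. Buyers of weight $1/d$ arrive at rate one, and buyers of weight one arrive at a large rate $R$.

Let $\tau$ be the time in $[0,1]$ that the seller spends present and unmatched. Heavy buyers yield at most $\mathbb E\tau/d$. The seller departs unmatched with probability at least $\mathbb E\tau/d$, so light buyers yield at most $1-\mathbb E\tau/d$. Thus $\mathrm{ALG}\le1$.

The seller meets a heavy buyer with probability $(1-o(1))d$ as $d\to0$. The optimum takes that buyer if there is one, and a light buyer otherwise. Letting $R\to\infty$ and then $d\to0$ gives $\mathrm{OPT}\to2$. □

**Theorem 3.** *Fix $d>0$, and require all sojourn times to be at most $dT$. No online algorithm has a positive competitive ratio in either of these cases:*

*(a) sojourn times are deterministic, but their means are not revealed;*

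*(b) sojourn distributions are arbitrary, even if they are revealed.*

*Proof.* Assume $d\le1/5$. Fix $n$, and put $R=2^{n+1}$, $h_0=0$ and $h_k=dR^{k-n}$ for $1\le k\le n$. The seller's sojourn time $H$ takes the values $h_1,\dots,h_n$, with $\Pr[H\ge h_k]=2^{1-k}$. Buyers of level $k$ have weight $2^k$ and arrive at rate $1/h_k$.

We have $\Pr[H=h_k]\ge2^{-k}$. Given $H=h_k$, the seller meets a buyer of level $k$ with probability at least $(1-d)(1-1/e)>\frac12$. Hence $\mathrm{OPT}\ge n/2$.

Run the algorithm as if the seller never departed. The buyer it selects is independent of $H$. If it selects level $k$ after the seller has waited longer than $h_{k-1}$, its expected reward is at most $2^k\cdot2^{1-k}=2$. A buyer of level $k$ arrives sooner than that with probability at most $1/R$. Thus $\mathrm{ALG}\le2+\sum_k2^k/R\le3$.

Letting $n\to\infty$ proves (b). Conditioning also on $H$ proves (a). □

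## 6. Extending the Analysis to a Polynomial-Time Algorithm

Algorithm 2 uses exact expectations, and we do not know how to compute the probability $p$ of Algorithm 1 efficiently. Simulation can replace it when the sets $\Pi_j$ are known.

**Theorem 4.** *Suppose the algorithm sees when each matched agent would have departed, or can sample that time from its conditional distribution. Under the assumptions of Theorem 1, ratio $\Gamma-O(\kappa\varepsilon)$ is attainable in time polynomial in the input size and $1/\varepsilon$.*

*Proof.* A matched agent's remaining sojourn time affects no other observation. Sampling it is therefore equivalent to observing it, and we may assume that $\Pi_j$ is known at step $j$. We make three changes.

*The linear program.* Suppose $S$ violates (1b), and let $u=e^{-\rho(S)}$. The set $\{i:y_{ij}>u\}$ maximizes $\sum\rho_i(y_{ij}-u)$, while $x=\rho(S)$ maximizes $g(x)-ux$. So this set also violates (1b), and sorting separates the constraints. The ellipsoid method finds a feasible $y^W$ within a factor $1-\varepsilon$ of optimal. This costs the same factor in Theorem 1.

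*The averages.* Let $\zeta_j=\delta/|V_{t_j}|^3$. The sizes $|V_{t_j}|$ are distinct, so

$$\sum_j|V_{t_j}|\,\zeta_j\le2\delta.\tag{10}$$

Every estimate at step $j$, here and below, is a sample mean of variables in $[0,1]$. By Hoeffding's inequality, polynomially many fresh samples make all of them accurate to $\zeta_j/2$ with probability $1-\zeta_j$. For the analysis, replace inaccurate estimates by exact values. We account for this at the end.

Estimate the values of $b$ and $\ell$ that appear in $\sigma_{ij}$. Replace $y_{ij}$ by $(\text{its estimate}+\zeta_j/2)/(1+\delta)$, and compute $b_j$ from these numbers. They lie in $[(1-\delta)y_{ij},\,y_{ij}+\zeta_j]$. They satisfy (1b), because

$$\zeta_j\rho(S)\le\zeta_j(1+\rho(S))\,g(\rho(S))\le\delta\,g(\rho(S)).$$

These estimates depend only on the state and on fresh randomness, so we include them in the state.

*The rounding.* Choose $\lambda$ so that $z$ is admissible on all of $\Pi_j$. Then $z$ is determined by the record and the estimates. Decompose it into at most $|\Pi_j|+1$ sequences.

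For each sequence and each $h$ in turn, consider two probabilities, given the record, the earlier estimates and $i_h\in L$. Let $s$ be the probability that $i_h$ is open. Let $p'$ be the probability that it is open and the list built so far misses $L$. Estimate both by replaying the algorithm with fresh draws of $L$ and fresh coins. In the real run, append $i_h$, if it is open, with probability $\min\{1,(1-q)^{h-1}\hat s/\hat p'\}$, read as one if $\hat p'=0$.

The correlation argument of Lemma 5 gives $p'\ge(1-q)^{h-1}s$. It follows that $|x_{ij}-s_{ij}z_i|\le\zeta_j$, where these probabilities are now also conditional on the estimates.

*The errors.* By (10), equation (4) holds within $2\delta$. Inequalities (5) hold within $\zeta_j$, and (6) is unchanged. The estimates move $\beta_j$ by $O(\delta)$, $\Lambda$ by $O(\delta)(1+\Lambda)$, and $\sigma_{ij}(a)$ by $O(\delta)(1+a/D_i)$. Each has the form of an error term already present, and none changes the contraction factor in Lemma 8. So Lemmas 7–9 hold with larger constants, with $x_{ij}+\zeta_j$ in place of $x_{ij}$ in Lemma 9.

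Let $\Phi$ be the expected offline optimum within the live block, given the record. Every $i\in\Pi_j$ has $q^2w_{ij}\le\Phi$, so by (10) the added terms $\zeta_j$ cost at most $2\delta\Phi$. Given the record, an inaccurate estimate occurs with probability at most $2\delta$, independently of $L$. This costs at most another $2\delta\Phi$. The expectations of $\Phi$ over the live blocks sum to at most OPT. □

## 7. Conclusions and Future Work

For long horizons and Laplace-class sojourn times, the worst-case ratio of fully online matching is $\frac12$ whether or not the arrival distribution is known. Beyond the observed weights and departures, the algorithm needs one number per agent, its mean sojourn time.

The result is asymptotic, and we have not optimized the requirement $D_i\le\varepsilon^9T$. The true rate of convergence is open, as is the best ratio when sojourn times are comparable to $T$. It is also open whether polynomial time is possible without the assumption of Theorem 4. Finally, our rounding uses the independence of arrival times, so it does not cover the discrete model of Li et al. (2023) with exactly one arrival per period.
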